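# How Many Trees Does a Discrete Tree Flow Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete tree flow is a composition of tree-structured permutations. Such flows can express every permutation of the $k^d$ configurations of $d$ categorical features, and in the worst case this takes $\Theta(d)$ trees. A density model, however, does not need to tell apart configurations of equal probability. We show that this removes the dependence on the dimension. An absolute constant number of trees carries any set of configurations exactly onto any other set of the same size. No constant number of coupling layers can do this. More generally, for every list of class sizes, we determine up to an absolute constant factor how many trees are needed to rearrange a partition with those sizes. The answer is a fixed point of the Rényi entropy of the class proportions. As a consequence, $O(1+\log_k(1/\varepsilon))$ trees fit any distribution with Kullback–Leibler error at most $(1+\varepsilon)\,\mathrm{OPT}+\varepsilon$, where OPT is the best error over all permutations. This number of trees is optimal up to a constant factor.

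## 1 Introduction

A discrete flow models categorical data as $P(x)=Q(\sigma(x))$, where $\sigma$ is a permutation and $Q$ is a simple base distribution (Tran et al., 2019). Elkady, Lim and Inouye (2022) build $\sigma$ from decision trees that permute categories at their nodes. One such tree is a *tree-structured permutation* (TSP), and a composition of them is a *discrete tree flow* (DTF). They prove that DTFs are universal by using one tree per transposition, which can take exponentially many trees.

Three lines of work bear on how many are really needed.

**Factoring arbitrary permutations.** The routing argument of Beneš (1965) writes any permutation as $2d-1$ updates of one feature each. It reappears in group theory (Abért, 2002) and in memoryless computation (Gadouleau and Riis, 2015; Salo, 2019). Garonzi et al. (2015) use it to write $S_n$ as a product of fewer than $4\log_2 n$ Sylow 2-subgroups. Each update is a TSP, so $O(d)$ trees suffice for any task. We know of no better earlier bound for any task in Table 1.

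**Moving sets.** Superconcentrators and compaction circuits move a marked set onto a prescribed set (Dolev et al., 1983; Pippenger, 1996; Asharov et al., 2020). From this literature we borrow the plan of swapping misplaced items, matching most of them at one scale and passing the rest to the next. Their wiring is chosen freely, whereas ours must fit into a bounded number of decision trees.

**Expressivity of flows.** Even an unrestricted permutation cannot make every distribution independent (Papamakarios et al., 2019). Painsky et al. (2015) study the best permutation, and van den Berg et al. (2020) avoid the obstruction by enlarging the alphabet. For continuous data, Koehler et al. (2020) obtain depth bounds that do not depend on the dimension. We keep the finite configuration space fixed and use no padding.

This leads to the question: **If a flow only has to put probability mass in the right places, must the number of trees still grow with the number of features?**

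It need not. Our contributions are:

- We determine, up to absolute constants, the number of trees needed to rearrange a partition with any given class sizes (Theorem 1). For two classes it is bounded.
- We show that this fails for coupling layers, even with arbitrary lookup tables as conditioners (Theorem 2).
- We deduce that $O(1+\log_k(1/\varepsilon))$ trees compete with all discrete flows in total variation and in likelihood, and we prove a matching lower bound for likelihood (Theorems 3 and 4).

**Table 1.** Worst-case number of trees. Implied constants do not depend on $k$ or $d$. The lower bound in the last row is for large $d$.

| Task | From routing | This paper |
|---|---|---|
| Map a set onto a set of equal size | $O(d)$ | $\Theta(1)$ |
| Rearrange $c\ge2$ classes of equal size | $O(d)$ | $\Theta(1+\log_k c)$ |
| Place $n$ marked configurations | $O(d)$ | $\Theta\big(d/(1+d-\log_k n)\big)$ |
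| Reach error $(1+\varepsilon)\mathrm{OPT}+\varepsilon$ | $O(d)$ | $\Theta(1+\log_k(1/\varepsilon))$ |

## 2 Model: The Length of a Discrete Tree Flow

**Notation.** Let $k\ge2$, $\mathcal Z=\mathbb Z/k\mathbb Z$, $\Omega=\mathcal Z^d$ and $N=k^d$. A *register* is a group of features. A *box* is a product $B=B_1\times\dots\times B_d$ of nonempty subsets of $\mathcal Z$. An *independent permutation* of $B$ permutes each $B_j$ separately. The *density* of a set is the fraction of the ambient set that it occupies. The *support* of a permutation is the set of points it moves, and the identity counts as an involution. We write $\sigma P$ for the image of a distribution $P$ under $\sigma$. Logarithms without a base are natural. All constants, including those in $O(\cdot)$, are absolute.

### 2.1 Tree-Structured Permutations

**Definition 1 (TSP).** A TSP on a box $B$ is either an independent permutation $\pi$ of $B$, or a map $(\sigma_{\rm left}\sqcup\sigma_{\rm right})\circ\pi$. In the second case, $\sigma_{\rm left}$ and $\sigma_{\rm right}$ are TSPs on the boxes $\{x\in B:x_s\in v\}$ and $\{x\in B:x_s\notin v\}$, for some feature $s$ and some $\emptyset\ne v\subsetneq B_s$.

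These are the TSPs of Elkady et al. under the invertibility constraint of their Theorem 1. We do not restrict the depth of a tree.

**Definition 2 (Length).** The *length* $\ell(\sigma)$ is the least number of TSPs whose composition is $\sigma$.

A permutation is *triangular* if, in some ordering of the features, it applies to each feature a permutation that depends only on the earlier features. A *shift*, which adds to one register a function of the remaining features, is triangular. So is any permutation that changes only one feature.

**Lemma 1.**

(a) $\ell(\sigma\tau)\le\ell(\sigma)+\ell(\tau)$ and $\ell(\sigma^{-1})=\ell(\sigma)$.

(b) If $\sigma(v,y)=(\gamma(v),\sigma_v(y))$ for complementary registers $v,y$, then $\ell(\sigma)\le\max\{\ell(\gamma),\max_v\ell(\sigma_v)\}$.

(c) Triangular permutations have length at most $1$.

(d) Every permutation of $\mathcal Z^n$ has length at most $2n-1$.

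Part (b) is the property of trees that we use most: it gives a maximum, not a sum.

### 2.2 Rearranging Labelings

A *labeling* is a surjection $f:\Omega\to\{1,\dots,c\}$. Its *type* is $p=(p_1,\dots,p_c)$, where $p_i$ is the density of $f^{-1}(i)$.

**Definition 3 (Rearrangement Number).** $T(p)$ is the least $L$ such that, for all labelings $f,f'$ of type $p$, some $\tau$ with $\ell(\tau)\le L$ satisfies $f'\circ\tau=f$.

**Definition 4 (Rényi Index).**
$$\Lambda(p)=\min\Big\{\lambda\ge1:\ \sum_i p_i^{\,1-1/\lambda}\le k\Big\}.$$

Equivalently, $\Lambda(p)$ is the least $\lambda\ge1$ with $H_{1-1/\lambda}(p)\le\lambda$, where $H_\alpha$ is the Rényi entropy in base $k$. For $\lambda\ge2$, Jensen's inequality gives $\sum_i p_i^{1-1/\lambda}\le(\sum_i\sqrt{p_i})^{2/\lambda}$. Hence
$$\Lambda(p)\le 2\max\Big\{1,\ \log_k\sum_i\sqrt{p_i}\Big\}.\tag{1}$$

## 3 Rearranging Configurations with Few Trees

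### 3.1 The Number of Trees

**Theorem 1.** There is an absolute constant $C$ such that, for all $k\ge2$, $d\ge1$ and every type $p$ with at least two classes,
$$\tfrac1{16}\Lambda(p)\le T(p)\le C\,\Lambda(p).$$
In particular, whenever $S,S'\subseteq\Omega$ have equal size, a DTF with at most $C$ trees maps $S$ onto $S'$.

The first three rows of Table 1 follow by computing $\Lambda$. The third row also shows that Shannon entropy is not the right parameter. With about $N/d$ marked configurations the type has bounded base-$k$ Shannon entropy, yet $\Theta(d/(1+\log_k d))$ trees are needed.

The upper bound is proved in Appendices C to E. For two classes, the idea is as follows.

1. After hashing, most misplaced points can be paired inside small subcubes. Most of the rest can be paired inside larger subcubes, and so on through $O(\log d)$ scales.
2. The swaps at each scale are sparse enough to need only $O(1)$ trees.
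3. We run all scales at once. Each subcube moves the few smaller subcubes involved in its swaps into an idle workspace, and Lemma 1(b) merges these moves across scales.
4. This needs idle workspace at every scale, although the flow has no spare configurations. A recoding of bounded length creates it.

The lower bound, in Appendix F, counts the ways in which a tree can act on the rare classes.

### 3.2 Comparison with Coupling Layers

For $k=2$, a *coupling layer* is a map $x_I\mapsto x_I+F(x_{I^c})$, with $I$ and $F$ arbitrary. This includes the binary bipartite layers of Tran et al. (2019) and Lindt and Hoogeboom (2021).

**Theorem 2.** Let $k=2$ and fix $L\ge1$. For all large $d$, there is a set $S$ of size $2^{d-1}$ such that no composition of $L$ coupling layers maps the uniform distribution on $S$ to an independent distribution.

By Theorem 1, $C$ trees do this for every such $S$. The separation is not explained by parameter counts, since one coupling layer can already hold $N/2$ free bits. The proof is in Appendix G.

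## 4 Fitting Distributions with Few Trees

The first consequence of Theorem 1 applies to flows with any base distribution.

**Theorem 3.** For every distribution $P$ on $\Omega$, permutation $\sigma$ and $\varepsilon\in(0,1)$, some $\tau$ with $\ell(\tau)=O(1+\log_k(1/\varepsilon))$ satisfies $\mathrm{TV}(\tau P,\sigma P)\le\varepsilon$.

DTFs are trained by maximum likelihood with an independent base, so define
$$\mathcal K_L(P)=\min_{\ell(\tau)\le L}\ \min_{Q\text{ independent}}\mathrm{KL}(\tau P\,\|\,Q).$$
This is the best negative log-likelihood attainable with $L$ trees, minus the entropy of $P$. Let $\mathcal K_\infty(P)$ be the same minimum over all permutations.

**Theorem 4.**

(a) For every $\varepsilon\in(0,1)$ there is $L=O(1+\log_k(1/\varepsilon))$ such that, for all $d$ and all $P$,
$$\mathcal K_L(P)\le(1+\varepsilon)\,\mathcal K_\infty(P)+\varepsilon .$$

(b) If $L\ge1$ and $d\ge20L+9$, some $P$ has $\mathcal K_\infty(P)=0$ and $\mathcal K_L(P)\ge k^{-40L-29}$.

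The additive error is for the whole vector, not per feature. For part (a), we round the logarithm of a smoothed optimal base distribution and apply Theorem 1 to its level sets. Both theorems are proved in Appendix H.

## 5 Discussion and Conclusion

Expressing every permutation takes $\Theta(d)$ trees. Fitting every distribution nearly as well as the best permutation takes a number of trees that depends only on the accuracy. Theorem 1 covers the whole range between these tasks.

The results have three limitations. They concern expressivity, and do not show that greedy training finds these flows. The trees may have exponentially many nodes, which is unavoidable because there are doubly exponentially many sets to move. Finally, the constant $C$ from our proof is large, and we leave open the least number of trees that suffices for two classes.

The invertibility constraint in Definition 1 is essential to the question. If leaves may map points outside their own boxes, a single tree with singleton leaves expresses any permutation.

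## A Overview

- **Appendix B** proves Lemma 1.
- **Appendix C** bounds the length of a permutation with sparse support.
- **Appendix D** gives the construction of bounded length.
- **Appendices E and F** prove the two bounds in Theorem 1.
- **Appendix G** proves Theorem 2.
- **Appendix H** proves Theorems 3 and 4.

We use two standard facts about permutations.

**Fact 1** (Salo, 2019, Theorem 3). Every permutation of a product of $q$ finite sets is a composition of $2q-1$ permutations, each of which changes only one factor.

**Fact 2.** Every permutation is a product of two involutions supported inside its own support. To see this, write each cycle as a product of two reflections.

## B Proof of Lemma 1

(a) Subadditivity is immediate. Conjugating a TSP by a feature-wise bijection of boxes only renames categories, so it gives a TSP. The identity
$$\big((\sigma_{\rm left}\sqcup\sigma_{\rm right})\pi\big)^{-1}=\big(\pi^{-1}\sigma_{\rm left}^{-1}\pi\ \sqcup\ \pi^{-1}\sigma_{\rm right}^{-1}\pi\big)\pi^{-1}$$
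then shows by induction that the inverse of a TSP is a TSP.

(b) Suppose first that $\gamma$ and all $\sigma_v$ are TSPs. Extend the tree of $\gamma$, using identity permutations, until each leaf fixes the whole register $v$. At the leaf $\gamma(v)$, attach the tree of $\sigma_v$. This is a tree for $\sigma$.

In general, pad with identities so that $\gamma=\gamma_L\cdots\gamma_1$ and $\sigma_v=\sigma_{v,L}\cdots\sigma_{v,1}$. Let layer $t$ send $(v',y)$ to $(\gamma_t(v'),\sigma_{v,t}(y))$, where $v=(\gamma_{t-1}\cdots\gamma_1)^{-1}(v')$. Each layer is a TSP, and their composition is $\sigma$.

(c) Apply (b) inductively, one feature at a time.

(d) Combine (c) with Fact 1. ∎

## C Sparse Permutations Are Short

The random shifts here and in Appendix D are a form of the row displacement of Tarjan and Yao (1979).

**Lemma 2.** There is a constant $C_1$ such that, for every real $a\ge0$, a permutation of $\mathcal Z^n$ with support density at most $k^{-a}$ has length at most $C_1n/(1+a)$.

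*Proof.* By Fact 2, it suffices to treat an involution $\iota$. If $a<4$, use Lemma 1(d). If $a>n$, then $\iota$ is the identity.

For $4\le a\le n$, we write $\iota=\iota'\iota''$, where $\ell(\iota')=O(n/a)$ and $\iota''$ is an involution of support density at most $k^{-3a/2}$. Repeating this on $\iota''$ gives a geometric series and proves the lemma.

*Hashing.* Put $t=\lfloor a/4\rfloor$ and write points as $(v,y)\in\mathcal Z^t\times\mathcal Z^{n-t}$. Let $h(v,y)=(v,y+r(v))$ for a uniformly random function $r$. Two distinct points receive the same second component with probability at most $k^{t-n}$. So a given point of the support collides with another with probability at most $k^{t-a}$.

Let $\iota''$ consist of the transpositions of $\iota$ that contain a colliding point. Its expected support density is at most $2k^{t-2a}\le k^{-3a/2}$. Fix an $r$ that achieves this bound, and let $\iota'$ consist of the other transpositions.

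After $h$, the points in the support of $\iota'$ have distinct components $y$. A shift $v\mapsto v-\phi(y)$ therefore moves them all into the slice $\{v=0\}$.

*Routing in the slice.* There are at most $k^{n-a}\le k^{n-t-1}$ pairs. Hence some permutation $\rho$ of $\mathcal Z^{n-t}$ sends every pair to two points that differ only in the first feature of $y$.

Cut $y$ into $q\le n/t$ registers of at most $t$ features. By Fact 1, $\rho$ is a composition of $2q-1$ updates $y_j\mapsto F(y_j)$, where the permutation $F$ depends on the other registers. On the slice, three shifts perform such an update, using $|y_j|$ features of $v$:
$$(0,y_j)\mapsto(F(y_j),y_j)\mapsto(F(y_j),F(y_j))\mapsto(0,F(y_j)).$$
The middle shift adds $v-F^{-1}(v)$ to $y_j$.

Let $g$ be the composition of all these shifts, including the first two. Then $\ell(g)\le6q$. The involution $g\iota'g^{-1}$ changes only one feature, so $\ell(\iota')\le12q+1=O(n/a)$. ∎

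## D Exchanging Sets with a Bounded Number of Trees

### D.1 Requests and Local Matching

A *request* on $\mathcal Z^n$ is a family $\mathcal R=(A_j,A_j')_j$ of pairwise disjoint sets with $|A_j|=|A'_j|$. We write $\alpha_j$ for the density of $A_j$, and call the union of all the sets the *support*. An involution *serves* $\mathcal R$ if it exchanges $A_j$ with $A'_j$ for every $j$ and fixes all other points. The *cost* of $\mathcal R$ is the least length of such an involution.

If each pair of sets is split into two pairs with matching sizes, the cost is at most the sum of the costs of the two resulting requests. Also, $\operatorname{cost}(\mathcal R)\le\operatorname{cost}(h\mathcal R)+2\ell(h)$ for every permutation $h$.

A *$b$-block* is a subcube obtained by fixing all but the first $b$ features.

**Lemma 3.** Let $0\le b<b'\le n$. Write points as $(\xi,v,y)$, where $\xi$ has $b$ features and $v$ has $b'-b$. For any request $\mathcal R$, there is a shift $h(\xi,v,y)=(\xi,v,y+r(v))$ such that $h\mathcal R$ splits into a *local part* and a *remainder* with the following properties.

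(i) In each $b'$-block, the local part has equally many points of $hA_j$ and $hA'_j$. This number is at most $\alpha_jk^{b'}$.

(ii) The densities $\alpha'_j\le\alpha_j$ of the remainder satisfy $\sum_j\alpha'_j\le2k^{-(b'-b)/2}\sum_j\sqrt{\alpha_j}$.

(iii) If $b'=n$, the remainder is empty.

*Proof.* Part (iii) is clear, since there is then only one block. Otherwise, put $K=k^{b'-b}$ and choose $r$ uniformly at random.

Fix a $b'$-block, and let $\beta_j,\beta'_j$ be the densities of $hA_j,hA'_j$ in it. Each is an average of $K$ independent variables in $[0,1]$, one for each value of $v$, and each has mean $\alpha_j$. Each therefore has variance at most $\alpha_j/K$.

Put $\lfloor k^{b'}\min(\alpha_j,\beta_j,\beta'_j)\rfloor$ points of each of the two sets into the local part. The density taken in this block falls short of $\alpha_j$ by at most
$$(\alpha_j-\beta_j)_++(\alpha_j-\beta'_j)_++\min(\alpha_j,k^{-b'}).$$
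The first two terms each have expectation at most $\frac12\sqrt{\alpha_j/K}$. The third is at most $\sqrt{\alpha_j/K}$. Average over blocks, sum over $j$, and fix an $r$ that does at least as well as the expectation. ∎

### D.2 Creating Workspace at Every Scale

Fix $m\ge1$ and consider the following disjoint registers:

- a single feature $z_0$;
- for $1\le i\le m$, a register $z_i=(z'_i,z''_i)$ whose halves have $2^i$ features each;
- for $1\le i\le m$, a register $w_i$ of the same size as $(z_0,\dots,z_{i-1},z''_i)$, namely $3\cdot2^i-3$.

They use at most $10\cdot2^m$ features in total.

The next lemma removes zero symbols, in the spirit of byte stuffing (Cheshire and Baker, 1999). The $w_i$ are borrowed registers with arbitrary contents, as in Barenco et al. (1995).

**Lemma 4.** For each $c\in\mathcal Z$, some permutation $\zeta$ of these registers has length $O(1)$ and maps $\{z_0\ne c\}$ into $\{z_1\ne0,\dots,z_m\ne0\}$.

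*Proof.* Among the values of $(z_0,\dots,z_{i-1},z''_i)$, those in which one of $z_1,\dots,z_{i-1},z''_i$ is zero have density at most $\sum_{j\ge1}k^{-2^j}\le1/k$. So some permutation $\pi_i$ of these values maps $\{z_0\ne c\}$ into the set where none of them is zero.

Let $\kappa$ find the largest $i$ with $z'_i=0$ and exchange $(z_0,\dots,z_{i-1},z''_i)$ with $w_i$. If there is no such $i$, it does nothing. It leaves $z'_i,\dots,z'_m$ unchanged, so it is an involution. An exchange of registers takes three triangular maps:
$$(x,y)\mapsto(x+y,y)\mapsto(x+y,x)\mapsto(y,x).$$
Applying Lemma 1(b) to $z'_m,z'_{m-1},\dots$ in turn gives $\ell(\kappa)\le3$.

Let $\theta$ apply $\pi_i$ to $w_i$ for every $i$ with $z'_i=0$. This is a direct product of permutations of the disjoint registers $(z'_i,w_i)$. The $i$-th factor acts on at most $4\cdot2^i$ features and has support density at most $k^{-2^i}$. Lemmas 2 and 1(b) give $\ell(\theta)\le4C_1$.

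Set $\zeta=\kappa\theta\kappa$, and take an input with $z_0\ne c$. If no $z'_i$ is zero, the input is fixed and already lies in the target set. Otherwise let $i$ be the largest index with $z'_i=0$. Since $\theta$ changes only the $w$ registers, both copies of $\kappa$ select $i$. Thus $\zeta$ applies $\pi_i$ to $(z_0,\dots,z_{i-1},z''_i)$, which makes $z_1,\dots,z_i$ nonzero. For $j>i$, the register $z'_j$ stays nonzero. ∎

### D.3 Running All Scales at Once

**Proposition 1.** There is a constant $C_2$ such that every request with $\sum_j\sqrt{\alpha_j}\le2$ has cost at most $C_2$.

*Proof.* By Lemma 1(d), we may assume that $d$ exceeds a large absolute constant. Call the first $n=\lceil d/2\rceil$ features *data* and the rest *control*. A *fiber* is an $n$-block.

Let $m$ be least with $8^m\ge n$. For large $d$, we have $m\ge5$ and $10\cdot2^m<20n^{1/3}\le d-n$. So the registers of Appendix D.2 fit among the control features.

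**Step 1: balance the fibers.** Apply Lemma 3 with $(b,b')=(0,n)$. The remainder has support density at most $8k^{-n/2}$, so its cost is $O(1)$ by Lemma 2. In every fiber, the local part is a request whose densities are at most the $\alpha_j$. It remains to serve these requests.

**Step 2: match at all scales.** Put $b_0=0$, $b_i=8^i$ for $1\le i<m$, and $b_m=n$. In each fiber, apply Lemma 3 with $(b_{i-1},b_i)$ for $i=1,\dots,m$, each time to the previous remainder. Densities never increase, so the sum of their square roots stays at most $2$. The last remainder is empty.

Every shift used adds to each feature a function of earlier features, so their composition is triangular. By Lemma 1(b), performing these compositions in all fibers takes one tree. The shifts after stage $i$ neither read nor change the first $b_i$ features, so they permute the $b_i$-blocks.

After conjugating by this tree, the request is served by a product $\iota_1\cdots\iota_m$ of involutions with disjoint supports, where $\iota_i$ preserves every $b_i$-block. For $i\ge4$, combine Lemma 3(ii) at stage $i-1$ with Lemma 3(i) at stage $i$. In every $b_i$-block, the support density of $\iota_i$ is at most
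$$8k^{-(b_{i-1}-b_{i-2})/2}=8k^{-3.5\,b_{i-2}}\le k^{-3b_{i-2}}.\tag{2}$$
The product $\iota_1\iota_2\iota_3$ preserves $512$-blocks, so it has bounded length by Lemma 1(b) and (d).

**Step 3: clear the workspace.** Split the remaining transpositions into four groups, according to the parity of $i$ and whether their fiber has $z_0=0$. It suffices to treat one group.

The group is supported in $\{z_0\ne c\}$ for $c=0$ or $c=1$. Conjugate it by the map $\zeta$ of Lemma 4. Since $\zeta$ acts only on control features, the block structure and (2) are preserved.

Reusing the names $\iota_i$, we must now bound the length of $\prod_{i\in I}\iota_i$, where $I$ consists of the indices in $[4,m]$ of one parity. This product fixes every point at which one of $z_1,\dots,z_m$ is zero.

**Step 4: merge the scales.** An *$i$-cell* is a subcube in which the first $b_i$ data features and the registers $z_1,\dots,z_i$ are free, and all other features are fixed. Its dimension is $n_i=b_i+2^{i+2}-4$. For $i\in I$ we have $2^{i+2}\le b_{i-2}$, and hence
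$$n_i\le65\,b_{i-2},\qquad n_{i-2}+|z_i|\le2\,b_{i-2}.\tag{3}$$
Let $\iota_{\le i}$ be the product of the $\iota_j$ with $j\in I$ and $j\le i$. It preserves every $i$-cell.

*Claim.* On each $i$-cell, $\iota_{\le i}=g^{-1}sg$ for permutations $g,s$ of the cell with $\ell(g),\ell(s)\le65C_1$.

We use induction in steps of two, starting from $i=\min I-2$, where $\iota_{\le i}$ is the identity.

Write an $i$-cell as $V\times D$, where the sets $\{v\}\times D$ are its $(i-2)$-cells. The register $z_i$ is part of $V$. Define
$$W=\{v\in V:z_i=0\},\qquad E=\{v\in V:\{v\}\times D\text{ meets the support of }\iota_i\}.$$
Then $\iota_{\le i}$ acts as follows:

- It fixes $W\times D$ pointwise. In particular, $E\cap W=\emptyset$.
- It preserves $E\times D$.
- For $v\notin E\cup W$, it agrees on $\{v\}\times D$ with $\iota_{\le i-2}$. By induction, this restriction is $g_v^{-1}s_vg_v$.

By (2) and (3),
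$$|E|\le k^{n_i-3b_{i-2}}\le k^{-b_{i-2}}|W|.$$
Choose an involution $\gamma$ of $V$ that exchanges $E$ with a subset of $W$ and fixes everything else. Since $|V|\ge2|W|$, its support density is at most $k^{-b_{i-2}}$. Lemma 2 and (3) give $\ell(\gamma)\le65C_1$.

Put $g(v,x)=(\gamma(v),g_v(x))$, where $g_v$ is the identity for $v\in E\cup W$. By Lemma 1(b), $\ell(g)\le65C_1$.

Now consider $s=g\,\iota_{\le i}\,g^{-1}$. It is the identity on $E\times D$, and it equals $s_v$ on $\{v\}\times D$ for $v\notin E\cup W$. It preserves the subcube $W\times D=\{z_i=0\}$, where its support lies in $\gamma(E)\times D$. That support has density at most $k^{-b_{i-2}}$ in the subcube, so this restriction has length at most $65C_1$ by Lemma 2.

Apply Lemma 1(b) first to $z_i$, and then, in each slice with $z_i\ne0$, to the rest of $V$. This gives $\ell(s)\le65C_1$ and proves the claim.

Taking $i=\max I$ and treating all $i$-cells in parallel gives $\ell(\prod_{i\in I}\iota_i)\le195C_1$. ∎

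## E Proof of the Upper Bound in Theorem 1

### E.1 From Labelings to Requests

**Lemma 5.** Let $f,f'$ be labelings of type $p$. There are two requests such that any involutions $\iota_1,\iota_2$ serving them satisfy $f'\iota_2\iota_1=f$. The densities of each request are the entries $\alpha_{ij}$, $i<j$, of a nonnegative matrix with both marginals equal to $p$.

*Proof.* By Fact 2, there are involutions $\nu_1,\nu_2$ with $f'\nu_2\nu_1=f$. Put $f''=f\nu_1=f'\nu_2$, which has type $p$, and let $A_{ij}=\{f=i,\ f''=j\}$.

The map $\nu_1$ exchanges $A_{ij}$ with $A_{ji}$, so $(A_{ij},A_{ji})_{i<j}$ is a request. Any $\iota_1$ serving it satisfies $f''\iota_1=f$. The same construction for $f''$ and $f'$ gives a request for which $f'\iota_2=f''$. ∎

Since $\alpha_{ij}\le\sqrt{p_ip_j}$, we have $\sum_{i<j}\sqrt{\alpha_{ij}}\le\frac12(\sum_ip_i^{1/4})^2$. Proposition 1 therefore gives
$$\sum_ip_i^{1/4}\le2\quad\Longrightarrow\quad T(p)\le2C_2.\tag{4}$$

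### E.2 Requests with Many Classes

**Lemma 6.** Let $t\ge1$ be an integer and $a\ge0$. A request on $\mathcal Z^n$ with at most $k^t$ pairs of sets and support density at most $k^{-a}$ has cost $O(1+t/(1+a))$.

*Proof.* Apply Lemma 3 with $b=0$ and $b'=\min(n,3t)$. In every $b'$-block, the local part is a request of support density at most $k^{-a}$. Lemmas 2 and 1(b) bound its total cost by $3C_1t/(1+a)$.

If the remainder is nonempty, then $b'=3t$. Since $\sum_j\sqrt{\alpha_j}\le k^{t/2}$, we get $\sum_j\alpha'_j\le2k^{-t}$. By Cauchy–Schwarz, $\sum_j\sqrt{\alpha'_j}\le\sqrt2$, so Proposition 1 applies. ∎

**Proposition 2.** Let $\lambda\ge1$ be an integer. A request with nonempty sets and $\sum_j\alpha_j^{1-1/\lambda}\le k$ has cost $O(\lambda)$.

*Proof.* Put $t_i=8\lambda2^i$ for $i\ge1$. There are at most $k^{t_1}$ pairs with $\alpha_j>k^{-t_1}$, and Lemma 6 serves them at cost $O(\lambda)$.

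For $i\ge1$, let group $i$ consist of the pairs with $k^{-t_{i+1}}<\alpha_j\le k^{-t_i}$. It has at most $k^{t_{i+1}}$ pairs. Its support $E_i$ has density at most
$$2k\cdot k^{-t_i/\lambda}\le k^{-7\cdot2^i}.$$
If $E_i$ is nonempty, then $t_i\le d$, so we can define the subcube
$$R_i=\{x_1=\dots=x_{i-1}=0,\ x_i=1\}.$$
These subcubes are disjoint, and $R_i$ has density $k^{-i}$.

The labeling whose classes are the nonempty $E_i$ and the complement of their union satisfies the hypothesis of (4). Hence a single permutation of length at most $2C_2$ maps each $E_i$ into $R_i$.

Inside $R_i$, the image of group $i$ has support density at most $k^{i-7\cdot2^i}\le k^{-2^i}$. By Lemma 6, its cost there is $O(1+t_{i+1}/2^i)=O(\lambda)$. Applying Lemma 1(b) to $x_1,x_2,\dots$ in turn serves all the groups in parallel. ∎

### E.3 Completing the Proof

Write $\Lambda=\Lambda(p)$ and $\delta=1/(3\Lambda)$. Let $(\alpha_{ij})$ be one of the matrices in Lemma 5, and let $(I,J)$ have law $\alpha$. Summing over the nonzero entries and using Hölder's inequality,
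$$\sum_{i,j}\alpha_{ij}^{1-\delta}
=\mathbb E\Big[\Big(\frac{p_Ip_J}{\alpha_{IJ}}\Big)^{\delta}p_I^{-\delta}p_J^{-\delta}\Big]
\le\Big(\mathbb E\Big(\frac{p_Ip_J}{\alpha_{IJ}}\Big)^{1/\Lambda}\Big)^{1/3}\Big(\sum_ip_i^{1-1/\Lambda}\Big)^{2/3}.$$
The first factor is at most $1$ by Jensen's inequality, and the second is at most $k$. Proposition 2, with $\lambda=\lceil3\Lambda\rceil$, serves both requests at cost $O(\Lambda)$. Thus $T(p)=O(\Lambda(p))$. ∎

## F Proof of the Lower Bound in Theorem 1

**Lemma 7.** If $S\subseteq\Omega$ has density $\mu>0$, then TSPs have at most $(k^{10}\mu^{-2})^{|S|}$ distinct restrictions to $S$.

*Proof.* Call a bijection $B\to B'$ a *box map* if it is a feature-wise bijection followed by a TSP on $B'$.

Suppose $|B|>1$. By Definition 1, there are a feature $s$ and nonempty proper subsets $v\subset B_s$, $v'\subset B'_s$ such that the map restricts to a box map from $\{x_s\in v\}$ to $\{x_s\in v'\}$, and to another between their complements. At a leaf, any split will do.

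Start with a TSP on $\Omega$, and keep splitting while $|B|>M:=k^4\mu^{-2}$. Record the triples $(s,v,v')$ in depth-first order. At most $\log_2|B|$ features of $B$ take more than one value, so a triple takes at most
$$2k+\log_2|B|\le3k\sqrt{|B|}$$
bits. A decoder always knows the current boxes and when to stop, so the code is prefix-free.

A child box has at most $1-1/k$ times the size of its parent. For each point $x$, summing over the split boxes that contain it gives
$$\sum_{B\ni x}|B|^{-1/2}\le M^{-1/2}\sum_{j\ge0}(1-1/k)^{j/2}\le2kM^{-1/2}.$$
The whole record therefore has at most $3k\cdot N\cdot2kM^{-1/2}=6|S|$ bits.

Given the record, each point of $S$ has at most $M$ possible images. The number of restrictions is at most $(64M)^{|S|}\le(k^{10}\mu^{-2})^{|S|}$. ∎

Now let $L=T(p)\ge1$ and fix a labeling $f$ of type $p$. For $t\ge0$, let $S$ be the union of the classes with $p_i\le k^{-t}$. Suppose it has density $\mu>0$, and put $n=|S|$. The number of ways to place these classes in $\Omega$ is
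$$\frac{N!}{(N-n)!\,\prod_{p_i\le k^{-t}}(Np_i)!}\ \ge\ \frac{(N/e)^n}{(Nk^{-t})^n}\ \ge\ k^{(t-2)n}.$$
Every placement is produced by $L$ trees and is determined by the restriction of their composition to $S$. Applying Lemma 7 to each tree gives $k^{t-2}\le(k^{10}\mu^{-2})^L$. Hence
$$\mu\le k^{6-t/(2L)}.$$

For uniform $X\in\Omega$, let $Y=p_{f(X)}^{-1/(4L)}$. The last inequality says that $\Pr(Y\ge y)\le k^6/y^2$ for $y\ge1$. Thus $\mathbb EY\le2k^3\le k^4$, and
$$\sum_ip_i^{1-1/(16L)}=\mathbb EY^{1/4}\le k.$$
So $\Lambda(p)\le16L$. ∎

## G Proof of Theorem 2

An independent distribution that is uniform on $2^{d-1}$ points is supported on a half-cube $\{x_j=a\}$. We show that some $S$ is not mapped onto any half-cube.

Set $m_0=1$. Given $m_j$, put
$$\Delta_j=2^{Lm_j},\qquad\delta_j=2^{-\Delta_j}/(2\Delta_j^2),$$
and choose $m_{j+1}>m_j$ so that $Lm2^{-m}\le\delta_j/2$ for all $m\ge m_{j+1}$. These numbers do not depend on $d$.

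For any $L$ coupling layers, there is a $j\in\{0,\dots,L\}$ such that no layer has $m_j\le|I|<m_{j+1}$. A *skeleton* consists of this $j$, the sets $I$ of all layers, the tables $F$ of the layers with $|I|\ge m_{j+1}$, and a target half-cube. A table has $|I|2^{-|I|}N$ bits. So for each $j$ there are at most $2d\cdot2^{dL}\cdot2^{\delta_jN/2}$ skeletons.

Fix a skeleton. Let $A(y)$ be the set of inputs sent to $y$ by some choice of the unspecified tables. Each unspecified layer changes fewer than $m_j$ features. Hence $|A(y)|\le\Delta_j$, and each input belongs to at most $\Delta_j$ of these sets. We can therefore choose $N/(2\Delta_j^2)$ or more points $y$ in the target half-cube whose sets $A(y)$ are pairwise disjoint.

If $S$ is mapped onto the target, it meets all these sets. For a uniformly random $S\subseteq\Omega$, this has probability at most
$$(1-2^{-\Delta_j})^{N/(2\Delta_j^2)}\le e^{-\delta_jN}.$$
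The sum over all skeletons is at most $\sum_{j=0}^L2d\cdot2^{dL}e^{-\delta_jN/2}$, which is less than $1/(N+1)$ for large $d$. Since $\Pr(|S|=N/2)\ge1/(N+1)$, the required set exists. ∎

## H Proofs for Distributions

We use Theorem 1 and (1) in the following form. Let $\sigma$ be a permutation, and partition $\Omega$ into classes whose densities satisfy $\sum_i\sqrt{p_i}\le R$. Then some $\tau$ of length $O(1+\log_kR)$ has $\tau(x)$ and $\sigma(x)$ in the same class for every $x$.

### H.1 Proof of Theorem 3

Rank the points from $1$ to $N$ in decreasing order of $\sigma P$. Let class $j\ge0$ contain the ranks in $[(1+\varepsilon)^j,(1+\varepsilon)^{j+1})$. The square roots of the class densities sum to at most
$$\sum_{j:\,(1+\varepsilon)^j\le N}\sqrt{(1+\varepsilon)^{j+1}/N}=O(1/\varepsilon).$$
Choose $\tau$ as above, so that $\tau\sigma^{-1}$ preserves every class.

Let $S_r$ be the set of the first $r$ ranks. Both $S_r$ and $\tau\sigma^{-1}(S_r)$ consist of ranks below $(1+\varepsilon)r$. So the uniform distributions on these two sets are within $\varepsilon$ in total variation. Since $\sigma P$ is a mixture of the uniform distributions on the sets $S_r$, the theorem follows by convexity. ∎

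### H.2 Proof of Theorem 4(a)

We prove the bound with additive term $4\varepsilon$ for $\varepsilon\le1/2$. Replacing $\varepsilon$ by $\varepsilon/4$ then gives the statement.

Let $\sigma$ attain $\mathcal K_\infty=\mathcal K_\infty(P)$, and put $P^*=\sigma P$. The optimal base is the product of the marginals $Q_j$ of $P^*$. Write $U$ for the uniform distribution on $\mathcal Z$ or on $\Omega$.

**Smoothing the base.** Define
$$\chi_j=\mathbb E_U(kQ_j-1)^2,\qquad\Gamma=\sum_j\chi_j,\qquad\eta=\frac{\varepsilon}{1+\Gamma},\qquad b=\frac{\Gamma}{32k}.$$
Let $Q'$ be the product of the distributions $Q'_j=(1-\eta)Q_j+\eta U$. By convexity, $\mathrm{KL}(Q_j\|Q'_j)\le\eta\,\mathrm{KL}(Q_j\|U)\le\eta\chi_j$. Hence
$$K':=\mathrm{KL}(P^*\|Q')=\mathcal K_\infty+\sum_j\mathrm{KL}(Q_j\|Q'_j)\le\mathcal K_\infty+\varepsilon.$$

Put $\rho_j=kQ'_j\in[\eta,k]$ and
$$\psi(x)=-\log(NQ'(x))=-\sum_j\log\rho_j(x_j).$$
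The inequality $|\log\rho|\le|\rho-1|/\sqrt\rho$ gives
$$\operatorname{Var}_U\psi\le\Gamma/\eta\le(1+\Gamma)^2/\varepsilon.\tag{5}$$
Next, $(\sqrt{\rho_j}-1)^2\ge(\rho_j-1)^2/(4k)$ and $\mathbb E_U(\rho_j-1)^2\ge\chi_j/4$. Therefore
$$\mathbb E_U\sqrt{\rho_j}=1-\tfrac12\mathbb E_U(\sqrt{\rho_j}-1)^2\le1-\frac{\chi_j}{32k},$$
and so
$$\mathbb E_Ue^{-\psi/2}\le e^{-b}.\tag{6}$$

**Rounding.** Partition $\{\psi<b\}$ into the classes $\{b-(j+1)\varepsilon\le\psi<b-j\varepsilon\}$ for $j\ge0$. By (6) and Markov's inequality, class $j$ has density at most $e^{-j\varepsilon/2}$. The square roots of these densities sum to $O(1/\varepsilon)$.

Partition $\{\psi\ge b\}$ by the value of
$$J=\Big\lfloor\frac{\psi-\mathbb E_U\psi}{\varepsilon(1+b)}\Big\rfloor.$$
By (5), $\mathbb E_UJ^2=O(k^2/\varepsilon^3)$. Cauchy–Schwarz gives
$$\sum_{j\in\mathbb Z}\sqrt{U(J=j)}\le\Big(\sum_{j\in\mathbb Z}\frac1{1+j^2}\Big)^{1/2}\big(1+\mathbb E_UJ^2\big)^{1/2}=O(k\varepsilon^{-3/2}).$$
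So some $\tau$ of length $O(1+\log_k(1/\varepsilon))$ has $\tau(x)$ and $\sigma(x)$ in the same class for every $x$.

**The loss.** By the widths of the classes,
$$\mathrm{KL}(\tau P\|Q')-K'=\mathbb E_P[\psi(\tau x)-\psi(\sigma x)]\le\varepsilon+\varepsilon b\,P^*(\psi\ge b).$$
Since $Q'=e^{-\psi}/N$, we have $Q'(\psi\ge b)\le e^{-b}$. The data processing inequality for this event gives $b\,P^*(\psi\ge b)\le K'+\log2$. Consequently
$$\mathrm{KL}(\tau P\|Q')\le(1+\varepsilon)K'+2\varepsilon\le(1+\varepsilon)\mathcal K_\infty+4\varepsilon.\qquad∎$$

### H.3 Proof of Theorem 4(b)

Put $r=20L+9$ and $c=k^r$. Let $\nu(x)\in\{0,\dots,c-1\}$ be the integer whose base-$k$ digits are $x_1,\dots,x_r$. The distribution $Q(x)\propto e^{\nu(x)/c}$ is independent. The function $NQ$ takes $c$ values $q_1,\dots,q_c$ equally often, and any two of them differ by at least $1/(3c)$.

For a labeling $f$ with $c$ equal classes, put $P_f(x)=q_{f(x)}/N$. This is a permuted copy of $Q$, so $\mathcal K_\infty(P_f)=0$. There are at least $(c/e)^N\ge k^{(r-2)N}$ such labelings.

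Let $M=24cdk$, and let $\mathcal Q$ be the set of independent distributions whose marginal probabilities are multiples of $1/M$. Every independent distribution is within $1/(24c)$ of $\mathcal Q$ in $\ell_1$ distance. Since $d\ge r\ge29$,
$$|\mathcal Q|\le(M+1)^{kd}\le k^{3kd^2}\le k^N.$$

Suppose that $\mathcal K_L(P_f)<\frac12(24c)^{-2}$ for every $f$. By Pinsker's inequality, each $f$ has a $\tau$ of length at most $L$ and a $\tilde Q\in\mathcal Q$ with $\|\tau P_f-\tilde Q\|_1<1/(12c)$. Then
$$|q_{f(x)}-N\tilde Q(\tau x)|<1/(6c)$$
for at least half of all $x$. At these points, $\tau$ and $\tilde Q$ determine $f(x)$.

So $f$ is determined by $\tau$, $\tilde Q$, the set of remaining points and their labels. By Lemma 7 with $S=\Omega$, there are at most $k^{10LN}$ choices of $\tau$. Hence
$$k^{(r-2)N}\le k^{10LN}\cdot k^N\cdot2^N\cdot c^{N/2}.$$
This gives $r\le20L+8$, a contradiction. Some $f$ therefore has
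$$\mathcal K_L(P_f)\ge\tfrac12(24c)^{-2}\ge k^{-2r-11}=k^{-40L-29}.\qquad∎$$
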